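\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\calE}{\mathcal{E}}\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}\newcommand{\calO}{\mathcal{O}}
\newcommand{\calU}{\mathcal{U}}\newcommand{\calV}{\mathcal{V}}
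\newcommand{\calW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\pf}[1]{\medbreak\noindent\textbf{Proof of #1}\\}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Limits of Adaptive Column/Row Sampling for Low Rank plus Sparse Matrix Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much adaptive column/row sampling can save in exact low rank plus sparse decomposition. The low rank component is any rank-$r$ matrix that satisfies the three usual incoherence conditions with parameter $\mu$, where $\mu r$ is at most the smaller dimension. Existing guarantees for this class read at least on the order of $\mu r$ columns and rows. For uncorrupted data and $\mu\ge 90$, we show that the optimal number is $r+\sqrt{\mu r}$ up to factors polylogarithmic in the larger dimension $N_1$. It is attained by a polynomial-time algorithm that also tolerates arbitrary errors in a fraction of order $1/(\mu r^2\log^4N_1)$ of every column and row. When $r\to\infty$ and $\mu\ge r\log^8N_1$, the optimal number for uncorrupted data is $(1+o(1))\sqrt{\mu r}\log r$. The saving requires many alternations: with $T\le r/5$ rounds of sampling, $\Omega(\mu r/T)$ columns and rows are necessary. Finally, for Bernoulli errors of density up to $1/10$ in sufficiently large matrices, $\calO(r^2(r+\sqrt{\mu r})\log N_1)$ columns and rows suffice if the running time is unrestricted.
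\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{et} a data matrix $\bD\in\mathbb{R}^{N_1\times N_2}$ be the sum
\begin{equation}
\bD=\bL+\bS
\end{equation}
of a low rank (LR) matrix $\bL$ and a sparse matrix $\bS$ whose support and values are unknown. Let $\bL=\bU\mathbf{\Sigma}\bV^T$ be a compact SVD and $r$ the rank. The usual hypothesis for exact decomposition \cite{clmw} is
\begin{equation}
\begin{gathered}
\max_i\|\bU^T\be_i\|^2\le\frac{\mu r}{N_1},\qquad
\max_j\|\bV^T\be_j\|^2\le\frac{\mu r}{N_2},\\
\|\bU\bV^T\|_\infty\le\sqrt{\frac{\mu r}{N_1N_2}}.
\end{gathered}
\label{eq:inc}
\end{equation}
The last requirement is called joint incoherence. We write $\calL(\mu,r)$ for the set of rank-$r$ matrices satisfying (\ref{eq:inc}), and assume throughout that $\mu r\le N_2\le N_1$.

Rahmani and Atia \cite{ra} proposed to recover $\bL$ from a few complete columns and rows of $\bD$. They showed that roughly $\mu r$ uniform samples suffice when the column space (CS) of $\bL$ is random. For a clustering model with well spread rows, they showed that adaptive sampling removes the dependence on the distribution of the columns. For data clustered on both sides, they gave a scheme that alternates between informative columns and informative rows \cite[Algorithm 4]{ra}. That scheme has no guarantee, although it typically converged within four iterations in their experiments. We ask how few columns and rows any adaptive method can use on the whole class $\calL(\mu,r)$, and how many alternations it needs.

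\smallbreak
\noindent\textbf{Contributions:} We show that adaptivity gains a square root. A polynomial-time algorithm recovers every $\bL\in\calL(\mu,r)$, with failure probability $\delta+N_1^{-3}$, from
\[
(1+5\epsilon)\sqrt{\mu r}\,\log(r/\delta)+\calO(\epsilon^{-2}r\log^4N_1)
\]
columns and rows, if the fraction of errors in each column and row is at most a small multiple of $\epsilon^2/(\mu r^2\log^4N_1)$ (Theorem \ref{thm:upper}). No random model or bound on the condition number is assumed. For $\mu\ge90$, every method needs $\Omega(r+\sqrt{\mu r})$ samples even if $\bS=0$, and the leading constant above is optimal when $r\to\infty$ and $\mu\ge r\log^8N_1$ (Theorem \ref{thm:lower}). Thus, up to logarithms and at these error levels, the invariance sought in \cite{ra} holds for all matrices while $\mu\le r$ and fails beyond that range.

We also show that a few alternations cannot produce this gain. For $\mu\ge 90$, a method with $T\le r/5$ rounds needs $\Omega(\mu r/T)$ samples (Theorem \ref{thm:lower}). For bounded $T$ and large $r$, uniform sampling is optimal on uncorrupted data up to a constant factor.

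Finally, we consider the Bernoulli error model of \cite{ra} with density $\rho\le1/10$. If $N_2$ is at least a constant times $\mu r^3\log N_1$, then $\calO(r^2(r+\sqrt{\mu r})\log N_1)$ samples suffice (Theorem \ref{thm:bern}). The decoder in this result is not efficient. At failure probability $N_1^{-3}$, its sample count is optimal for bounded $r$ and $\mu\ge100r$.

\subsection{Notation and definitions}
We set $K=\mu r$. The spectral, Frobenius, nuclear and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Logarithms are natural unless a base is shown, the $c_i$ are positive numerical constants, and $N_1$ exceeds a numerical constant. The CS and the row space (RS) of $\bL$ are $\calU$ and $\calV$. The orthogonal projector onto a subspace $\calW$ is $\bP_{\calW}$, and $\bP_J$ keeps the coordinates in a set $J$. By (\ref{eq:inc}),
\begin{equation}
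\|\bP_J\by\|^2\le \frac{|J|K}{N_2}\|\by\|^2\qquad(\by\in\calV),
\label{eq:spread}
\end{equation}
and likewise for $\calU$ with $N_1$. The leverage scores of $\calW$ are the numbers $\|\bP_{\calW}\be_i\|^2$. To \emph{draw by the leverage of $\calW$} is to pick an index with probability proportional to its score.

A \emph{line} is a column or a row. A \emph{uniform line} is obtained by tossing a fair coin between rows and columns and then picking a uniform index. A \emph{round} is a batch of lines chosen before any of them is read. Algorithms know $\mu$, $r$ and the stated bound on the errors, and use exact real arithmetic.

\section{Background and Related Work}
\subsection{Exact decomposition and incoherence}
With the entire matrix available, convex programming separates $\bL$ from $\bS$ \cite{cspw,clmw}. Under (\ref{eq:inc}), it corrects a constant density of randomly located errors if $\mu r\log^2N_1$ is at most a small multiple of $N_2$ \cite{clmw}. Chen \cite{chen} showed that joint incoherence is unnecessary for matrix completion, and gave computational evidence, based on planted clique, that it is needed for decomposition. Here it plays an information-theoretic role, since without it adaptive line sampling gains only a constant factor in the worst case (Remark \ref{rem:joint}).

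\subsection{Sampling approaches}
If $\bS=0$, then $\calO(\mu r\log(r/\delta))$ uniform lines span the CS and the RS and so determine $\bL$ through a skeleton decomposition; see \cite{gtz,cd,mtj}. With randomly located errors, the analysis in \cite{mtj} uses about $\mu^2r^2$ lines, which \cite{ra} reduces to about $\mu r$ for a random CS. Robust CUR \cite{rcur} allows deterministic error patterns, under a condition involving the condition number, and uses at least on the order of $\mu r\log N_1$ lines.

Adaptive guarantees rely on one side of the matrix being incoherent. Chiu and Demanet \cite{cd} use uniform rows to select columns. The work closest to ours is that of Cortinovis and Ying \cite{cy}, who analyze a selection step and one iteration of an alternating scheme. They assume a factorization in which each pair of factors is either incoherent on both sides, or incoherent on one side and sparse on the other. In both papers the sample size is linear in the coherence of the incoherent factors. We know of no earlier guarantee on all of $\calL(\mu,r)$ with $o(\mu r)$ lines, even for $\bS=0$.

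Adaptive completion methods \cite{ks,rp} pay for single entries, which is a different cost. Lower bounds on the number of rounds are known for recovery from noisy linear measurements \cite{kw}. Ours concerns exact line queries.

\section{Lower Bounds for Column/Row Sampling}
This section presents two hard families, and Theorem \ref{thm:lower} at its end states the resulting bounds. All proofs are in the appendix. A \emph{method with parameters $(m,T,\delta)$} is a randomized algorithm that reads at most $m$ lines in at most $T$ rounds and, for every $\bD=\bL\in\calL(\mu,r)$, returns $\bL$ with probability at least $1-\delta$. Lower bounds for such methods also hold with Bernoulli errors, since a method can add errors itself.

\subsection{Hidden blocks}
The first family consists of $r$ disjoint all-ones blocks in random positions, in the spirit of the coupon collector argument of \cite{ct}. Joint incoherence allows a block to occupy a fraction $1/\sqrt K$ of the rows and of the columns. The following lemma bounds the time needed to find all of them.

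\begin{lemma}
Let $k_t$ be a nonnegative integer process with $k_0=k\ge1$. At each step it either stays constant or drops by one, the latter with conditional probability at most $\pi k_t$, where $0<\pi<1$. If $\mathbb{P}(k_m>0)\le2\delta$ and $0<\delta\le1/8$, then
\[
m\ge\left(\frac1\pi-1\right)\log\frac{k}{3\delta}.
\]
\label{lm:coupon}
\end{lemma}

\subsection{A hidden chain}
An isolated block with sides $N_1/K$ and $N_2/K$ violates joint incoherence. Nevertheless, a matrix in $\calL(\mu,r)$ can contain a long chain of blocks of about this size. The reason is that the polar factor $\bU\bV^T$ can be large where $\bL$ vanishes and small where it does not. The next lemma uses rapidly decaying couplings, an idea known from spin chains with concentric pairing \cite{vrl}.

\begin{lemma}
For every $n\ge1$ and $\eta>0$ there are $\omega_1,\dots,\omega_{n-1}>0$ with the following property. The $n\times n$ matrix $\bM$ whose only nonzero entries are $\bM(1,1)=1$ and $\bM(t,t+1)=\bM(t+1,t)=\omega_t$ is invertible, and all off-diagonal entries of its orthogonal polar factor have magnitude less than $\eta$.
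\label{lm:chain}
\end{lemma}

With $n=r$, we take
\begin{equation}
\bL=\bX\bM\bY^T=\bx_1\by_1^T+\sum_{t<r}\omega_t(\bx_t\by_{t+1}^T+\bx_{t+1}\by_t^T),
\label{eq:chain}
\end{equation}
where $\bX$ and $\bY$ have orthonormal columns. The vectors $\bx_1,\by_2,\bx_3,\dots$ are \emph{narrow}, with small random supports. The vectors $\by_1,\bx_2,\by_3,\dots$ are fixed and \emph{flat}. The polar factor of $\bL$ essentially pairs each narrow vector with a flat one, so (\ref{eq:inc}) holds. In the sum in (\ref{eq:chain}), however, narrow vectors multiply only narrow vectors. A line through one support reveals only its two neighbors in the chain.

\begin{theorem}
Consider a method with parameters $(m,T,\delta)$, where $0<\delta\le1/8$.

(a) If $0<\epsilon\le1/10$ and $\mu\ge r/\epsilon^2$, then for any $T$,
\[
m\ge\min\left\{\epsilon N_2,\ (1-5\epsilon)\sqrt{\mu r}\,\log\frac{r}{3\delta}\right\}.
\]

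(b) If $\mu\ge90$, then $m\ge(r-1)/2$ for any $T$. If also $T\le r/5$, then
\[
m\ge\min\left\{\frac{N_2}{8},\ \frac{\mu r}{150\,T}\log\frac{r}{30\,T\delta}\right\}.
\]
\label{thm:lower}
\end{theorem}

Algorithm 3 of \cite{ra} has three rounds, and each iteration of its Algorithm 4 has two. By part (b), no variant with a bounded number of iterations improves on the order $\min\{N_2,\mu r\log r\}$ over the whole class as $r$ grows. This is consistent with \cite{ra}, whose guarantee assumes well distributed rows.

\begin{remark}
If joint incoherence is dropped, the blocks in part (a) may have sides $\lceil N_i/K\rceil$. For $\mu\ge8$, the same proof with $\pi=4/K$ gives $m\ge\min\{N_2/4,(K/8)\log(r/3\delta)\}$ for any number of rounds.
\label{rem:joint}
\end{remark}

\section{Structure of the Sampling Approach and Its Guarantee}
We now develop, one step at a time, an algorithm that meets the bounds for unrestricted $T$. Theorem \ref{thm:upper} concludes the section. Fix $0<\epsilon\le1/10$.

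\subsection{Closed states}
A \emph{state} is a pair $(\calU',\calV')$, where $\calU'$ is spanned by some columns of $\bL$ and $\calV'$ by some rows. Let $I$ index the rows of $\bL$ outside $\calV'$ and $J$ the columns outside $\calU'$. These lines are \emph{unresolved}. The state is \emph{closed} if
\begin{equation}
\|\bP_I\bP_{\calU'}\|\le\epsilon\quad\text{and}\quad\|\bP_J\bP_{\calV'}\|\le\epsilon .
\label{eq:closed}
\end{equation}
This describes an alternation that has stalled, because no known direction points to the unresolved lines. The zero state and the \emph{full} state $(\calU,\calV)$ are closed.

\begin{lemma}
In a closed state, let $\bC$ and $\bR$ consist of columns and rows of $\bL$ that form bases of $\calU'$ and $\calV'$, and let $\bE$ be their intersection. Then $\bE$ is square and invertible, and the skeleton $\bA=\bC\bE^{-1}\bR$ agrees with $\bL$ outside $I\times J$. (In the zero state, $\bA=0$.)
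\label{lm:skeleton}
\end{lemma}

The next lemma is the central step. The difference between two such skeletons is almost orthogonal to the rest of $\bL$. It therefore appears in $\bU\bV^T$ as a block of norm close to one, however small its singular values are.

\begin{lemma}
Let $\bL\in\calL(\mu,r)$. Consider two different closed states with $\calU_1\subseteq\calU_2$ and $\calV_1\subseteq\calV_2$, and unresolved sets $I_1,J_1$ and $I_2,J_2$. Then
\[
\frac{|I_1\setminus I_2|}{N_1}\cdot\frac{|J_1\setminus J_2|}{N_2}\ge\frac{(1-3\epsilon)^2}{\mu r}.
\]
\label{lm:gap}
\end{lemma}

Thus, uniform lines escape from a closed state after about $\sqrt K$ trials, and moving to the next closed state resolves a fraction of about $1/\sqrt K$ of the lines.

\subsection{Learning lines from corrupted data}
A single corrupted line cannot be trusted, so we collect several disjoint bases, much as in \cite[Algorithm 2]{ra}. We keep $\ell$ \emph{layers} of rows, initially empty. To \emph{offer} a row that is not yet stored is to store it in the first layer whose span does not contain it, if there is one. Spans always refer to the rows of $\bL$. An offer that stores a row is a \emph{hit}.

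Each layer is linearly independent, so there are at most $\ell r$ row hits. The spans decrease from layer to layer, and we let $\calV'$ be the span of the last one. An offer is then a hit exactly when the row belongs to the set $I^\circ$ of unresolved rows that are not stored. This set only shrinks, and $|I\setminus I^\circ|\le(\ell-1)r$. Layers of columns define $\calU'$ and $J^\circ$ in the same way.

Call $\bS$ \emph{$\alpha$-sparse} if at most a fraction $\alpha$ of each of its lines is nonzero.

\begin{lemma}
Let $\bL\in\calL(\mu,r)$ and let $\bS$ be $\alpha$-sparse with $4(r+1)\alpha K<1$. The layers of rows can be maintained in polynomial time from the offered rows of $\bD$. If every column of $\bS$ has fewer than $\ell/2$ nonzero entries in the stored rows, the rows of $\bL$ in the last layer can also be computed. The same holds with rows and columns exchanged.
\label{lm:clean}
\end{lemma}

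\subsection{Efficient informative sampling}
Condition (\ref{eq:closed}) can be tested by drawing rows by the leverage of $\calU'$ and columns by the leverage of $\calV'$. Repeating this test after every new direction would cost about $r^2$ lines. Algorithm 1 instead keeps the tested directions in logarithmically many groups, and tests a group again only when the untested part has comparable dimension. This bookkeeping follows the logarithmic method of \cite{bs}.

\begin{algorithm}
\caption{Closing a State}
{\footnotesize
\textbf{Memory:} A list $\calG_1,\dots,\calG_p$ of mutually orthogonal subspaces of $\calU'$, and a similar list for $\calV'$. Both start empty and are kept between calls. Set $\beta=\lceil36\epsilon^{-2}\log_2(2r)\log N_1\rceil$.\\
\textbf{While} one of the lists does not span its subspace (say $\calU'$; otherwise exchange rows and columns)\\
\textbf{1.} Let $\calW$ be the orthogonal complement of $\calG_1+\dots+\calG_p$ in $\calU'$.\\
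\textbf{2.} As long as $p\ge1$ and $\dim\calG_p<2\dim\calW$, remove $\calG_p$ from the list and add it to $\calW$.\\
\textbf{3. Probe:} Draw $\beta\dim\calW$ independent rows by the leverage of $\calW$ and offer them in turn.\\
\textbf{4.} Let $\calG$ consist of the vectors of $\calW$ that vanish at every hit of this probe. Append $\calG$ to the list if it is nonzero.\\
\textbf{End While}
}
\end{algorithm}

\begin{lemma}
Let $\bL\in\calL(\mu,r)$ and $(\ell-1)rK\le\epsilon^2N_2/2$, and suppose the layers and the state are maintained correctly. Over all of its calls, Algorithm 1 makes at most $4\ell r$ probes and $14\beta\ell r\log(er)$ offers. With probability at least $1-4\ell rN_1^{-10}$, every call ends in a closed state.
\label{lm:close}
\end{lemma}

Algorithm 2 combines these steps. It aborts if a step is undefined or if it would exceed the budgets in the theorem below.

\begin{algorithm}
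\caption{Decomposition with Alternating Sampling}
{\footnotesize
\textbf{1. Initialization}\\
\textbf{1.1} If $\alpha N_2<1$, so that $\bS=0$, set $\ell=1$. Otherwise set $\ell=2\lceil10\log N_1\rceil+1$. Start with empty layers and $\bA=0$.\\
\textbf{1.2} Read $m_0=\lceil\sqrt K\log(r/\delta)/(1-3\epsilon)\rceil$ independent uniform lines.\\
\textbf{2. For} each of these lines (say row $i$; otherwise exchange rows and columns)\\
\textbf{2.1} Let $Z$ be the support of row $i$ of $\bD-\bA$. If $|Z|\le N_2/(2K)$, go to the next line.\\
\textbf{2.2} Offer independent uniform columns from $Z$ until $\calU'$ grows. Abort if this step would exceed $16\ell r$ offers over the whole run.\\
\textbf{2.3} Run Algorithm 1 and let $\bA$ be the skeleton of the new state.\\
\textbf{2. End For}\\
\textbf{Output:} $\hat{\bL}=\bA$.
}
\end{algorithm}

\begin{theorem}
Let $\bL\in\calL(\mu,r)$, $0<\epsilon\le1/10$ and $0<\delta<1$. Let $\bS$ be any fixed $\alpha$-sparse matrix with
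\begin{equation}
\alpha\le\frac{c_1\epsilon^2}{\mu r^2\log^4N_1}.
\label{eq:alpha}
\end{equation}
With probability at least $1-\delta-N_1^{-3}$, Algorithm 2 returns $\bL$ after reading at most
\[
(1+5\epsilon)\sqrt{\mu r}\,\log\frac r\delta+c_2\,\epsilon^{-2}r\log^4N_1
\]
lines. It uses $\calO(r\log N_1)$ rounds, and at most $5r+1$ rounds if $\alpha=0$. Its running time is polynomial in $N_1$, $1/\epsilon$ and $\log(1/\delta)$.
\label{thm:upper}
\end{theorem}

Fix a failure probability of at most $1/8$ and let $\bS=0$. For $\mu\ge90$, Theorem \ref{thm:lower} gives $m=\Omega(r+\sqrt{\mu r})$, by part (a) if $\mu\ge100r$ and by part (b) otherwise. Theorem \ref{thm:upper} matches this up to logarithms. If $r\to\infty$ and $\mu\ge r\log^8N_1$, taking $\epsilon=(\log r)^{-1/4}$ in both theorems shows that the optimal number of lines is
\[
(1+o(1))\sqrt{\mu r}\,\log r .
\]
In that regime the number of rounds is also optimal up to a constant factor, because $r/5$ rounds force $m\ge\mu/105$.

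\section{Adaptive Sampling with a Constant Fraction of Errors}
We now let each entry belong to the support of $\bS$ independently with probability $\rho\le1/10$. The values of the errors are arbitrary and may depend on the support. Step 2.1 of Algorithm 2 is no longer available, since the errors can be much denser than the residual. However, Lemma \ref{lm:gap} concerns $\bL$ alone, and it can be combined with an approximate RS. We derive the latter from the minrank bounds of \cite{grw,abgmm}.

\begin{lemma}
Let $\bL\in\calL(\mu,r)$, $\rho\le1/10$ and $h=2r\lceil200\log N_1\rceil$. There is a rule that maps any set of rows of $\bD$ to a subspace $\hat\calV\subseteq\mathbb{R}^{N_2}$, and a similar rule for columns, such that the following holds with probability at least $1-N_1^{-10}$ for all sets simultaneously. The subspace $\hat\calV$ has dimension at most $r$ and leverage scores at most $K/N_2$. There is a set $B$ of at most $h$ columns such that all but $h$ of the chosen rows of $\bL$ agree outside $B$ with vectors of $\hat\calV$. The transposed statement holds for columns.
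\label{lm:cover}
\end{lemma}

The method computes $\hat\calV$ and $\hat\calU$ from the rows and columns read so far. Its next line is a column drawn by the leverage of $\hat\calV$, a row drawn by the leverage of $\hat\calU$, or a uniform line, with probabilities in the ratio $r:r:\sqrt K$. A draw from a zero subspace is skipped. Two final batches, described in the proof, remove the exceptional lines.

\begin{theorem}
Let $\bL\in\calL(\mu,r)$ and $N_2\ge c_3\mu r^3\log N_1$, and let the support of $\bS$ follow the Bernoulli model with $\rho\le1/10$. There is a method, with no bound on its running time, that reads at most
\[
c_4\,r^2\,(r+\sqrt{\mu r})\log N_1
\]
lines and returns $\bL$ with probability at least $1-N_1^{-3}$.
\label{thm:bern}
\end{theorem}

This is $o(\mu r\log N_1)$ whenever $\mu/r^3\to\infty$. For bounded $r$ and $\mu\ge100r$, Theorem \ref{thm:lower}(a) with $\delta=N_1^{-3}$ shows that the resulting order $\sqrt\mu\log N_1$ is optimal.

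\begin{remark}
Some gaps remain. At constant error density, our upper and lower bounds differ by a factor of about $r^2$, and we have no efficient decoder. We do not know whether Theorem \ref{thm:lower}(b) is tight for $1\ll T\ll r$. The matrices in (\ref{eq:chain}) are very ill conditioned, so fewer rounds may suffice for well conditioned matrices or for approximate recovery.
\end{remark}

\section*{Appendix}
\pf{Lemma \ref{lm:coupon}}
Let $u_t=(1-\pi)^{m-t}$ and $f_t=(1-u_t)^{k_t}$, with $0^0=1$. If $k_t=j\ge1$ and $u=u_{t+1}$, the conditional mean of $f_{t+1}$ is at most
\[
(1-u)^j+j\pi u(1-u)^{j-1}\le(1-u+\pi u)^j=f_t .
\]
Thus $f_t$ is a supermartingale, and
\[
1-2\delta\le\mathbb{P}(k_m=0)=\mathbb{E}f_m\le f_0\le e^{-ku_0}.
\]
Hence $k(1-\pi)^m\le3\delta$. The claim follows from $-\log(1-\pi)\le\pi/(1-\pi)$.

\pf{Lemma \ref{lm:chain}}
Write $\bM_n$ for the matrix of order $n$ and $\bO_n$ for its polar factor. It is invertible because $\det\bM_n=-\omega_{n-1}^2\det\bM_{n-2}$ and $\det\bM_0=\det\bM_1=1$. The case $n=1$ is trivial. Suppose $\bM_{n-1}$ has the stated property and let $\omega_{n-1}\to0$. With $|\bM|=(\bM^T\bM)^{1/2}$, every limit point $\bO$ of $\bO_n$ is orthogonal and satisfies
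\[
\bO\,(|\bM_{n-1}|\oplus0)=\bM_{n-1}\oplus0 .
\]
This determines its first $n-1$ columns, so $\bO=\bO_{n-1}\oplus(\pm1)$. By compactness, every sufficiently small $\omega_{n-1}$ works.

\pf{Theorem \ref{thm:lower}}
We draw $\bL$ at random by placing disjoint \emph{hidden sets} uniformly, and disclose to the method enough of these sets to determine the lines it has read. Call an index \emph{free} if it has not been read and lies in no disclosed set. Given the history, the undisclosed sets are placed uniformly among the free indices.

Suppose a set is undisclosed at the end. In both constructions it has at least two equally likely positions, even given all the other sets, and these positions give different matrices. The method then errs with conditional probability at least $1/2$. Hence some set remains undisclosed with probability at most $2\delta$.

\emph{Part (a).} Suppose $m\le\epsilon N_2$. Let $\bL$ consist of $r$ all-ones blocks of size $a_1\times a_2$ on disjoint sets of rows and of columns, where $a_i=\lceil N_i/\sqrt K\rceil$. Since $N_i\ge K$ and $\sqrt K\ge r/\epsilon$, we have $a_i\le(1+\epsilon)N_i/\sqrt K$ and $ra_i\le2\epsilon N_i$. The nonzero leverage scores are $1/a_i$ and the nonzero entries of $\bU\bV^T$ are $(a_1a_2)^{-1/2}$, so (\ref{eq:inc}) holds.

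Disclose a block when one of its lines is read. At least $(1-3\epsilon)N_i$ indices on each side are always free. Lemma \ref{lm:coupon} therefore applies to the number of undisclosed blocks with $k=r$ and
\[
\pi=\frac{1+\epsilon}{(1-3\epsilon)\sqrt K}.
\]
Finally, $1/\pi-1\ge(1-4\epsilon)\sqrt K-1\ge(1-5\epsilon)\sqrt K$.

\emph{Part (b), construction.} Group the indices on each side into $\lfloor N_i/2\rfloor$ fixed pairs. A leftover line is set to zero. Pairs now play the role of indices, and reading a line counts as reading its pair.

The flat vectors are orthonormal, constant on each pair, and have squared entries at most $3/N_i$. A discrete cosine basis on the pairs provides them. For $t=1,\dots,r$, the hidden set $Z_t$ consists of $a_i=\lceil8N_i/K\rceil\le9N_i/K$ pairs, of rows ($i=1$) if $t$ is odd and of columns ($i=2$) if $t$ is even. Since $\mu\ge90$, these sets occupy at most $N_i/10$ pairs on each side. The $t$-th narrow vector equals $(1,-1)/\sqrt{2a_i}$ on each pair of $Z_t$ and vanishes elsewhere. Its squared entries are at most $K/(16N_i)$, and it is orthogonal to the flat vectors wherever $Z_t$ lies.

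Define $\bL$ by (\ref{eq:chain}), using Lemma \ref{lm:chain} with $\eta=\sqrt{K/(N_1N_2)}/(10r^2)$. It has rank $r$, and its leverage scores are at most $(K/16+3r)/N_i\le K/N_i$. Moreover, $\bU\bV^T=\bX\bO\bY^T$, where $\bO$ is the polar factor of $\bM$. As the hidden sets are disjoint, the diagonal of $\bO$ contributes at most two nonzero terms to any entry. Thus
\[
\|\bU\bV^T\|_\infty\le2\sqrt{\frac{3K}{16N_1N_2}}+r^2\eta\le\sqrt{\frac{K}{N_1N_2}},
\]
and $\bL\in\calL(\mu,r)$.

\emph{Part (b), first bound.} Fix the hidden sets and multiply all narrow vectors except the first by independent random signs. The $r-1$ products of two narrow vectors in (\ref{eq:chain}) then have independent uniform signs, and each line meets at most two of them. If $2m<r-1$, one sign is unseen and the error probability is at least $1/2$.

\emph{Part (b), second bound.} Return to random hidden sets and suppose $m\le N_2/8$. At least $N_i/4$ pairs on each side are always free. Cut the sequence $Z_1,\dots,Z_r$ into $k=\lfloor r/(2T+3)\rfloor\ge r/(10T)$ windows of $2T+3$ consecutive sets, starting at $Z_1$. Initially, disclose the leftover sets and both end sets of every window.

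Process the lines of each round one at a time. If a line meets an undisclosed set, call its window \emph{touched} and disclose the whole window. After round $s$, also disclose the $s+1$ outermost sets at each end of every window. By (\ref{eq:chain}), a line depends only on $Z_1$, on the hidden set that contains it, if any, and on the neighbors of that set. So the disclosed sets determine all answers of round $s$.

After round $T$, the middle set of an untouched window is still undisclosed. A window has at most $3T$ sets on either side, so a line touches a given untouched window with conditional probability at most
\[
\pi=\frac{3T\cdot9N_i/K}{N_i/4}=\frac{108T}{K}\le0.24 .
\]
Apply Lemma \ref{lm:coupon} to the number of untouched windows, and note that $1/\pi-1\ge K/(150T)$.

\pf{Lemma \ref{lm:skeleton}}
Suppose $\bx=\bL\bz\in\calU'$ vanishes on the rows that form $\bR$. Then $\bz\perp\calV'$, so $\bx$ is supported on $I$, and (\ref{eq:closed}) gives $\bx=0$. Hence $\bE$ has full column rank. By symmetry it has full row rank. A column with index outside $J$ equals $\bC\bz'$ for some $\bz'$. The same column of $\bR$ is $\bE\bz'$, so that column of $\bA$ is $\bC\bz'$. Rows outside $I$ are treated in the same way.

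\pf{Lemma \ref{lm:gap}}
Let $\bA_1,\bA_2$ be the skeletons, $\bM=\bA_2-\bA_1$ and $\bH=\bU\bV^T$. By Lemma \ref{lm:skeleton} the skeletons have different ranks, so $\bM\ne0$. Also, $\bM$ is supported on $I_1\times J_1$, its columns lie in $\calU_2$, and its rows lie in $\calV_2$. By (\ref{eq:closed}), every unit vector $\bx$ in the CS of $\bM$ satisfies
\begin{equation}
\|\bP_{\calU_1}\bx\|\le\epsilon,\qquad\|\bP_{I_2}\bx\|\le\epsilon .
\label{eq:angles}
\end{equation}
Let $\bP$ project onto $\calU_1+\mathbb{R}^{I_2}$ and $\bP'$ onto $\calV_1+\mathbb{R}^{J_2}$. If $\bz_1\in\calU_1$ and $\bz_2$ is supported on $I_2\subseteq I_1$, then (\ref{eq:closed}) gives
\[
\|\bz_1+\bz_2\|^2\ge(1-\epsilon)(\|\bz_1\|^2+\|\bz_2\|^2),
\]
while (\ref{eq:angles}) gives $\langle\bx,\bz_1+\bz_2\rangle\le\epsilon(\|\bz_1\|+\|\bz_2\|)$. Hence $\|\bP\bx\|^2\le\theta:=2\epsilon^2/(1-\epsilon)\le\epsilon/2$. The same holds for $\bP'$ and the RS of $\bM$. Applying these bounds to the two outer factors of the SVD of $\bM$ yields
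\[
\|\bP\bM\bP'\|_*\le\theta\|\bM\|_*,\quad
\|\bP^\perp\bM\bP'^\perp\|_*\ge(1-\theta)\|\bM\|_* ,
\]
where $\bP^\perp=\bI-\bP$.

The matrix $\bL-\bM=\bA_1+(\bL-\bA_2)$ is fixed by $\bP$ on the left and by $\bP'$ on the right. The nuclear norm of a block matrix is at least the sum of those of its diagonal blocks, so
\begin{align*}
\|\bL\|_*&\ge\|\bL-\bM+\bP\bM\bP'\|_*+\|\bP^\perp\bM\bP'^\perp\|_*\\
&\ge\|\bL-\bM\|_*+(1-\epsilon)\|\bM\|_* .
\end{align*}
Since $\langle\bH,\bL\rangle=\|\bL\|_*$ and $\langle\bH,\bL-\bM\rangle\le\|\bL-\bM\|_*$, we obtain $\langle\bH,\bM\rangle\ge(1-\epsilon)\|\bM\|_*$.

Let $\bM_0$ and $\bH_0$ be the restrictions to $(I_1\setminus I_2)\times(J_1\setminus J_2)$, padded with zeros. By (\ref{eq:angles}) and its transpose,
\[
\|\bM-\bM_0\|_*\le\|\bP_{I_2}\bM\|_*+\|\bM\bP_{J_2}\|_*\le2\epsilon\|\bM\|_* .
\]
Thus $\langle\bH_0,\bM\rangle=\langle\bH,\bM_0\rangle\ge(1-3\epsilon)\|\bM\|_*$, and $\|\bH_0\|_F\ge\|\bH_0\|\ge1-3\epsilon$. Every squared entry of $\bH_0$ is at most $K/(N_1N_2)$, which proves the lemma.

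\pf{Lemma \ref{lm:clean}}
Let $F$ be a set of at most $r+1$ rows and $\calE$ the CS of $\bL(F,:)$. The linear relations among these rows form $\calE^\perp$, so it suffices to compute $\calE$. As in \cite{hm}, we use submodularity.

Set $g=N_2/(2K)$. The number $b$ of corrupted columns of $\bD(F,:)$ is less than $g/2$. If $\calE'\subseteq\calE$ has codimension $a$, then at least $2ga$ columns of $\bL(F,:)$ lie outside $\calE'$. Indeed, the functionals that vanish on $\calE'$ produce an $a$-dimensional subspace of $\calV$ supported on these columns, whose leverage scores sum to $a$ and are at most $K/N_2$. In particular, the clean columns span $\calE$.

Let $J^*$ maximize $\phi(J')=|J'|-g\rank\bD(F,J')$ over sets of columns. Since $-\phi$ is submodular, this takes polynomial time \cite{schrijver}. Let $\calE^*$ be the span of these columns, and let $a$ and $a'$ be the codimensions of $\calE\cap\calE^*$ in $\calE$ and in $\calE^*$. The clean columns of $J^*$ lie in $\calE\cap\calE^*$, so
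\[
\phi(J^*)\le N_2-2ga+b-g(\dim\calE-a+a').
\]
The set of all clean columns has value $N_2-b-g\dim\calE$. Hence $g(a+a')\le2b<g$, and $\calE^*=\calE$.

A row in the last layer is a known linear combination of the rows of each of the $\ell$ layers. Apply these combinations to $\bD$. In any column, fewer than $\ell/2$ layers contain an error, so the entrywise majority of the $\ell$ results is correct.

\pf{Lemma \ref{lm:close}}
We treat the list for $\calU'$. The other list contributes the same amounts.

\emph{Cost.} The dimension of $\calW$ in step 1 is positive. It is at most the number of hits in the previous probe for this list plus the growth of $\dim\calU'$ since then. These dimensions therefore sum to at most $2\ell r$, which also bounds the number of probes.

Let $f(d)=d\log(er/d)$, with $f(0)=0$. It is increasing and concave on $[0,r]$. Define $\Psi=f(w)+\sum_sf(\dim\calG_s)\ge0$, where $w$ is the codimension in $\calU'$ of the span of the list. A new dimension of $\calU'$ raises $\Psi$ by at most $\log(er)$. A probe with $s$ hits replaces $f(\dim\calW)$ by $f(\dim\calG)+f(w)$ with $w\le s$, and so raises $\Psi$ by at most $s\log(er)$. Absorbing a group of dimension $g<2w$ in step 2 lowers $\Psi$ by
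\[
g\log(1+w/g)+w\log(1+g/w)\ge g\log(3/2).
\]
Since $\Psi$ starts at zero, the absorbed dimensions sum to at most $5\ell r\log(er)$. The probed dimensions thus sum to at most $7\ell r\log(er)$.

\emph{One probe.} Let $d=\dim\calW$ and regard all matrices as operators on $\calW$. If draw $t$ is a hit at row $i$, let $\bX_t$ be the projector onto $\bP_{\calW}\be_i$. Otherwise let $\bX_t=0$. Its conditional mean is $\bar\bX_t=\bP_{\calW}\bP_{I^\circ}\bP_{\calW}/d$, with $I^\circ$ taken just before the draw.

Put $\kappa=1-1/e$ and $\bY_t=\sum_{s\le t}(\kappa\bar\bX_s-\bX_s)$. Since $e^{-\bX_t}=\bI-\kappa\bX_t$, we have $\log\mathbb{E}e^{-\bX_t}\preceq-\kappa\bar\bX_t$ given the past. For symmetric matrices with $\bH$ fixed, $\mathbb{E}\tr e^{\bH+\bX}\le\tr\exp(\bH+\log\mathbb{E}e^{\bX})$ \cite[Cor.~3.3]{tropp}. Hence $\tr e^{\bY_t}$ is a supermartingale that starts at $d$. By Markov's inequality, $\bY_{\beta d}\preceq11\log N_1\cdot\bI$ except with probability $N_1^{-10}$.

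A unit vector $\bx\in\calG$ has $\bX_t\bx=0$ for all $t$. As $I^\circ$ only shrinks, from the end of the probe onward
\[
\kappa\beta\|\bP_{I^\circ}\bx\|^2\le\bx^T\bY_{\beta d}\bx\le11\log N_1 .
\]
Thus $\|\bP_{I^\circ}\bP_{\calG}\|^2\le18\beta^{-1}\log N_1$.

\emph{Closedness.} Step 2 ensures $\dim\calG_s\ge2\dim\calG_{s+1}$, so $p\le\log_2(2r)$. At the end of a call, $\bP_{\calU'}=\sum_s\bP_{\calG_s}$. If no probe has failed, then
\[
\|\bP_{I^\circ}\bP_{\calU'}\|^2\le\sum_s\|\bP_{I^\circ}\bP_{\calG_s}\|^2\le\epsilon^2/2 .
\]
By (\ref{eq:spread}), the rows in $I\setminus I^\circ$ add at most $(\ell-1)rK/N_1\le\epsilon^2/2$. A union bound over the probes completes the proof.

\pf{Theorem \ref{thm:upper}}
For small $c_1$, condition (\ref{eq:alpha}) gives $4(r+1)\alpha K<1$. It also gives $(\ell-1)rK\le\epsilon^2N_2/2$, because $\ell>1$ implies $1/N_2\le\alpha$. We first study an ideal run, in which the lines of $\bL$ in the last layers are supplied correctly. This run is stopped if a call of Algorithm 1 ends in a state that is not closed, or if step 2.2 aborts.

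\emph{1. Steps 2.1 and 2.2.} If $i\notin I$, row $i$ of $\bL-\bA$ vanishes and $|Z|\le\alpha N_2<N_2/(2K)$. If $i\in I$, this row is a nonzero vector of $\calV$ supported on $J$, so $|Z|\ge N_2/K-\alpha N_2>N_2/(2K)$ by (\ref{eq:spread}). Thus step 2.2 is reached exactly for unresolved lines.

At most $\alpha N_2+(\ell-1)r\le N_2/(4K)$ columns of $Z$ lie outside $J^\circ$, so each offer is a hit with probability at least $1/2$. There are at most $2\ell r$ hits in all. By Hoeffding's inequality, an abort has probability at most $e^{-4\ell r}\le N_1^{-10}$ when $\ell>1$. When $\ell=1$, every offer is a hit and raises the dimension of the closed state, so step 2.2 makes at most $r$ offers.

\emph{2. Progress.} For a closed state, define
\[
z=\frac12\left(\frac{|I|}{N_1}+\frac{|J|}{N_2}\right),\quad
\Phi=\min\left\{\left\lfloor \frac z\gamma\right\rfloor,\ r-\dim\calU'\right\},
\]
where $\gamma=(1-3\epsilon)/\sqrt K$. By Lemma \ref{lm:gap} and the inequality of arithmetic and geometric means, passing to a larger closed state lowers $z$ by at least $\gamma$. It raises $\dim\calU'$ by Lemma \ref{lm:skeleton}, and so lowers $\Phi$ by at least one. In particular, $\Phi\ge1$ in every closed state other than the full one.

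The next uniform line has not yet been used, and it is unresolved with probability $z\ge\gamma\Phi$. Set $\Phi=0$ if the run is stopped. Each iteration then multiplies $\mathbb{E}\Phi$ by at most $1-\gamma$. At the end, $\mathbb{P}(\Phi\ge1)\le re^{-\gamma m_0}\le\delta$. In the full state, $\bA=\bL$.

\emph{3. Cost.} We have $m_0\le(1+5\epsilon)\sqrt K\log(r/\delta)+1$. By Lemma \ref{lm:close}, the number of offers is at most
\[
m_1=16\ell r+14\beta\ell r\log(er)=\calO(\epsilon^{-2}r\log^4N_1).
\]
Step 1.2, each probe and each offer of step 2.2 take one round. This gives at most $20\ell r+1$ rounds, and at most $5r+1$ if $\ell=1$.

\emph{4. Errors.} Let $\ell=2k+1>1$. Given the past, an offered row equals any fixed row with probability at most $2K/N_1$, both in a probe and in step 2.2. It is therefore corrupted in a fixed column with probability at most $2\alpha K$. For small $c_1$ we have $2\alpha Km_1\le1$, so more than $k$ such offers occur with probability at most $1/(k+1)!\le N_1^{-6}$. The same holds after transposition. By a union bound and Lemma \ref{lm:clean}, the actual run agrees with the ideal run except with probability $2N_1^{-5}$.

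The total failure probability is at most $\delta+(4\ell r+1)N_1^{-10}+2N_1^{-5}\le\delta+N_1^{-3}$.

\pf{Lemma \ref{lm:cover}}
An $(n,k,s)$-matrix is an $n\times n$ matrix of rank $k$ with $s$ nonzero entries that has a row basis and a column basis with at most $4ks/n$ nonzero entries in total. We use three facts \cite[Lemmas 2.2, 2.4, 2.5]{abgmm}, the first and last of which come from \cite{grw}.
\begin{itemize}
\item Every $n'\times n'$ matrix of rank $k'$ has a principal $(n,k,s)$-submatrix with $k/n\le k'/n'$.
\item The real $(n,k,s)$-matrices have at most $\binom nk^2n^{20ks/n}$ different supports.
\item An $n\times n$ matrix of rank $k$ with no zero on the diagonal has at least $n^2/(4k)$ nonzero entries.
\end{itemize}

Let $\tau=\lceil200\log N_1\rceil$. A \emph{witness} is the support of an $(n,k,s)$-matrix with $n\ge\tau k$ and no zero on the diagonal, placed on any ordered lists of $n$ rows and $n$ columns of $\bD$. Then $s\ge\tau n/4\ge\tau^2/4$. Counting the choices of $(n,k)$, of the lists and of the support, the number of witnesses of size $s$ is at most
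\[
N_1^2\cdot N_1^{8s/\tau}\cdot N_1^{28s/\tau}\le N_1^{40s/\tau}\le e^{s/5}.
\]
Call a set of positions \emph{regular} if it contains less than half of every witness. The support of $\bS$ contains at least half of a given witness with probability at most $2^s\rho^{s/2}\le e^{-0.45s}$. Summing over $s\ge\tau^2/4$, it is regular except with probability $N_1^{-10}$. Assume that it is.

Given a set $F$ of rows, choose any matrix $\bX$ of rank at most $r$ such that its RS has leverage scores at most $K/N_2$ and $\bD(F,:)-\bX$ has regular support. One such matrix is $\bL(F,:)$. Let $\hat\calV$ be the RS of $\bX$. The difference $\bX-\bL(F,:)$ has rank at most $2r$. Its support lies in the union of two regular sets, so it contains no witness. By the first fact, it cannot have $h=2r\tau$ nonzero entries in distinct rows and columns. By K\H{o}nig's theorem, its support is covered by fewer than $h$ lines, which proves the claim. Sets of columns are treated in the same way.

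\pf{Theorem \ref{thm:bern}}
We use the matrix Chernoff bound \cite[Thm.~1.1]{tropp} in the following form. Consider a sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$, and let $0\le t\le1$. If its mean is $\preceq\nu\bI$, the sum is $\preceq(1+t)\nu\bI$ except with probability $re^{-t^2\nu/(3R)}$. If its mean is $\succeq\nu\bI$, it is $\succeq(1-t)\nu\bI$ with the same guarantee.

Let $\Omega_i$ be the support of row $i$ of $\bS$. Taking $R=K/N_2$, $\nu=1/10$ and $c_3$ large shows that, except with probability $N_1^{-10}$,
\begin{equation}
\|\bP_{\Omega_i}\bP_{\calV}\|^2\le1/5\quad\text{for all }i,
\label{eq:omega}
\end{equation}
and likewise for the columns of $\bS$ and $\calU$. Fix an $\bS$ for which this and Lemma \ref{lm:cover} hold.

\emph{1. Exploration.} Set $\epsilon=1/10$, $\ell=h+1$ and $\zeta=10^{-3}$. For large $c_3$, we have $(h+\ell r)K/N_2\le\zeta$. For the analysis only, offer every line that is read to $\ell$ layers. The method does not know these layers. We claim that, until the state is full, each step is a hit with probability at least $1/(200(2r+\sqrt K))$.

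If the state is closed, compare it with the full state in Lemma \ref{lm:gap}. A uniform line is unresolved with probability at least $0.7/\sqrt K$ and is already stored with probability at most $\zeta/K$. It is therefore a hit with probability at least $1/(2\sqrt K)$.

Otherwise, by symmetry, some unit vector $\by\in\calV'$ has $\|\bP_J\by\|^2>1/100$. One of the $h+1$ layers contains none of the exceptional rows of Lemma \ref{lm:cover}, and its span contains $\calV'$. So $\by$ agrees outside $B$ with some $\hat\by\in\hat\calV$. Inequality (\ref{eq:spread}) holds for both $\calV$ and $\hat\calV$. It gives $(1-\zeta)\|\hat\by\|^2\le1$ and $\|\bP_{J^\circ}\hat\by\|^2\ge1/100-\zeta$. The leverage scores of $\hat\calV$ on $J^\circ$ thus sum to at least $1/200$, and a column drawn by them is a hit with probability at least $1/(200r)$. This proves the claim.

There are at most $2\ell r$ hits. By the scalar Chernoff bound, the state is full after $\lceil3200\,\ell r(2r+\sqrt K)\rceil$ steps, except with probability $e^{-6\ell r}$.

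\emph{2. Learning the CS.} In the full state, the argument above shows that every vector of $\calV$ agrees outside $B$ with a vector of $\hat\calV$. Deleting the coordinates in $B$ is injective on both spaces. Hence $\dim\hat\calV=r$ and the two spaces have the same restriction to $B^c$.

Let $\hat\bV$ be an orthonormal basis of $\hat\calV$, with rows $\hat\bv_j^T$. Row $i$ of $\bL$ agrees outside $B$ with $\hat\bV\bq_i$ for a unique $\bq_i$. By (\ref{eq:spread}) and (\ref{eq:omega}),
\[
\|\bP_{\Omega_i\cup B}\hat\bV\|^2\le\zeta+\frac{1}{5(1-\zeta)}\le\frac14 .
\]
Read $n=\lceil c_5r\log N_1\rceil$ independent columns drawn by the leverage of $\hat\calV$. For a set $Z$ of columns, let
\[
\bW(Z)=\frac rn\sum_{\text{draws }j\in Z}\frac{\hat\bv_j\hat\bv_j^T}{\|\hat\bv_j\|^2},
\]
whose mean is $\hat\bV^T\bP_Z\hat\bV$. For large $c_5$, except with probability $N_1^{-10}$, the sum over all draws is $\succeq0.9\,\bI$ and $\|\bW(\Omega_i\cup B)\|\le0.4$ for every $i$.

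It follows that $\bq_i$ is the only vector $\bq$ for which the set $Z$ of drawn columns with $\bD(i,j)\ne\hat\bv_j^T\bq$ has $\|\bW(Z)\|\le0.4$. Indeed, the difference $\bz$ of two such vectors is orthogonal to $\hat\bv_j$ for all draws outside their two sets, so $0.9\|\bz\|^2\le0.8\|\bz\|^2$. We thus learn the matrix $\bQ$ with rows $\bq_i^T$. Since $\bL(:,B^c)=\bQ\hat\bV(B^c,:)^T$ has rank $r$, the CS of $\bQ$ is $\calU$.

\emph{3. Learning the representation.} Repeat the last procedure with rows and columns exchanged, using $\calU$ in place of $\hat\calV$ and $B=\emptyset$. It recovers every column of $\bL$ from $n$ more rows. The total number of lines is $\calO(r^2(r+\sqrt K)\log N_1)$, and the failure probabilities sum to less than $N_1^{-3}$.

\end{document}
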